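\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of Identifiability from Multiple Experts\\ in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse Reinforcement Learning (IRL) asks which reward an observed expert is maximizing. One expert never determines the answer. Rolland, Viano, Sch\"urhoff, Nikolov and Cevher showed that two entropy regularized experts determine it up to a constant exactly when a matrix built from their environments has rank $2|\cS|-1$. Existing derivations rest on the soft Bellman optimality equation or on convex analysis of occupancy measures. This work proves the full theorem from the definition of an optimal policy, using a telescoping sum, the inequality $\log x\le x-1$ and a dimension count. We first shape the reward so that the expert has value zero, after which a comparison with one explicit policy is enough. The rank conditions for any number of experts, for linear features and for generalization to a new environment follow in a few lines each.
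\end{abstract}

\section{Introduction}

A reward function learned from demonstrations is useful because it predicts behavior after the environment has changed. Such predictions can fail, since many rewards explain the same demonstrations: moving reward between consecutive time steps, known as shaping, does not affect which policies are optimal \cite{ng}.

Observing experts in different environments can remove this ambiguity \cite{cao}. The main theorem of Rolland et al.\ \cite[Theorem 3]{rolland} gives a rank condition that is necessary and sufficient for this to happen. The linear algebra in that theorem is light. The substance lies in the description of all rewards that make one given expert optimal, which \cite{rolland} imports from \cite{cao}, and which \cite{cao} derives from the solution of the forward control problem.

We show that the forward problem does not have to be solved. The theorem already supplies an optimal policy, and we may shape the reward by the value of that policy. The expert then has value zero at every state. The myopic softmax policy of the shaped reward earns a nonnegative payoff at every step, and a positive one wherever it differs from the expert. Since it cannot beat the expert, the two policies coincide, and this determines the shaped reward.

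The complete proof is in Appendix~\ref{app:main}. It takes about half a page and cites no result on Markov decision processes.

\section{Related work}

The proof in \cite{rolland} applies \cite[Theorem 1]{cao} to each expert and studies the kernel of a linear system in the two value functions. The shortest later treatment that we know is that of Schlaginhaufen and Kamgarpour \cite[Section 3.2]{sk24}, who replace this system by an intersection of two affine spaces. We use their formulation in our last step. They also take the single expert result as given, from \cite{cao,skalse,sk23}. A recent exposition of the single expert theory is \cite{kang}. Table~\ref{tab} lists what each route needs for this part of the argument.

\begin{table}[h]
\centering
\begin{tabular}{p{0.2\linewidth}p{0.72\linewidth}}
\toprule
Route & Tools used for a single expert\\
\midrule
\cite{rolland} through \cite{cao} & The dynamic programming principle, the variational formula for entropy, and two Jensen arguments at extremal states for the converse.\\[2pt]
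\cite{sk24} through \cite{sk23} & The correspondence between policies and occupancy measures, convexity of the regularizer in the occupancy measure, normal cones, and steepness at the boundary.\\[2pt]
\cite{kang} & The Bellman optimality recursion, Lagrange multipliers, contraction of the soft Bellman operator, and uniqueness of its fixed point.\\[2pt]
This paper & A telescoping sum and $\log x\le x-1$.\\
\bottomrule
\end{tabular}
\caption{Prerequisites of the different proofs.}
\label{tab}
\end{table}

The devices that we use are classical. Shaping, including the use of a value function as the potential, is due to Ng, Harada and Russell \cite{ng}; see \cite{adamczyk} for the regularized case. The same telescoping gives the performance difference lemma \cite{kakade}. Van der Laan, Kallus and Bibaut \cite{vdl}, working from the soft Bellman equation, use $\log\pi$ as a reward of value zero and obtain other solutions by shaping it.

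The closest earlier argument is the soft policy improvement of Haarnoja et al.\ \cite[Appendix A.1]{haarnoja}, a descendant of Howard's policy iteration \cite{howard}. Our comparison policy is their improved policy. They prove that it improves by repeatedly unrolling the Bellman equation, and then iterate the improvement to a limit. Our contribution is the order of the steps. When shaping comes first, improvement reduces to the fact that a series of nonnegative terms is at least its first term. The shaping identity also gives the converse implication and the injectivity needed to count dimensions. Existence, uniqueness and positivity of optimal policies need no prior proof.

\subsection{Related works in the economics literature}

Entropy regularized experts make the same choices as agents in the dynamic logit model of Rust \cite{rust}; see \cite{kang}. In that model, formula \eqref{eq:inverse} below corresponds to the inversion of Hotz and Miller \cite{hotz}, and the resulting lack of identification was analyzed by Magnac and Thesmar \cite{magnac}. These works also start from the Bellman optimality equation.

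\section{Preliminaries}

Let $\cS$ and $\cA$ be finite nonempty sets of states and actions, and fix $\lambda>0$. An \emph{environment} $(T,\gamma)$ consists of transition probabilities $T(s'|s,a)$ and a discount factor $\gamma\in[0,1)$. A \emph{policy} $\pi$ assigns to each state a distribution $\pi(\cdot|s)$ on $\cA$, which need not have full support. Its value for a reward $r\in\R^{\cS\times\cA}$ is
\begin{equation}\label{eq:value}
V_r^\pi(s)=\E_s^\pi\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\lambda\log\pi(a_t|s_t)\big),
\end{equation}
where the trajectory starts at $s_0=s$ and follows $\pi$. Averaging $-\log\pi(a_t|s_t)$ over $a_t$ gives the entropy of $\pi(\cdot|s_t)$, so this is the objective of \cite{cao,rolland}. We call the term in parentheses the \emph{payoff} at time $t$. Payoffs are bounded, because actions of probability zero are not played. The policy $\pi$ is \emph{optimal} for $r$ if $V_r^\pi(s)\ge V_r^\mu(s)$ for all policies $\mu$ and states $s$.

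Write $T_a(s,s')=T(s'|s,a)$, and let $B$ be the $|\cS||\cA|\times|\cS|$ matrix obtained by stacking the blocks $I-\gamma T_a$, $a\in\cA$. Thus
\[
(Bv)(s,a)=v(s)-\gamma\sum_{s'}T(s'|s,a)\,v(s')\qquad (v\in\R^{\cS}).
\]
We write $B_i$ for the matrix of the environment $(T^i,\gamma_i)$.

\begin{defn}
Let $\pi^1,\dots,\pi^n$ be experts, with $\pi^i$ optimal in $(T^i,\gamma_i)$ for a common reward $r^*$. A reward $r$ is \textbf{compatible} with them if each $\pi^i$ is also optimal for $r$ in $(T^i,\gamma_i)$. The reward is \textbf{identifiable up to a constant} if every compatible reward lies in $r^*+\R\one$.
\end{defn}

We use $\log x\le x-1$, which is strict for $x\ne1$, in the following form. For $p\ge0$ and $q>0$,
\begin{equation}\label{eq:log}
p\log\frac qp\le q-p,\qquad\text{with equality only if }p=q.
\end{equation}
For $p=0$ the left side is read as $0$, and the inequality is strict.

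\section{Reward identification and generalization}

This section states the main theorem and three further results of \cite{rolland} that follow from the same argument. Appendix~\ref{app} contains the proofs.

\subsection{Reward identifiability}

Adding $Bv$ to a reward adds $v$ to the value of every policy, so an expert cannot reveal such a change. The proof shows that every other change is revealed. Two experts therefore leave exactly $\im B_1\cap\im B_2$ undetermined, and the rank condition says that this space is a line.

\begin{theorem}[{\cite[Theorem 3]{rolland}}]\label{thm:main}
Let $\pi^1$ and $\pi^2$ be optimal for a common reward $r^*$ in the environments $(T^1,\gamma_1)$ and $(T^2,\gamma_2)$. The reward is identifiable up to a constant if and only if
\begin{equation}\label{eq:rank}
\rank\begin{pmatrix}B_1&B_2\end{pmatrix}
=\rank\begin{pmatrix}
I-\gamma_1T^1_{a_1}&I-\gamma_2T^2_{a_1}\\
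\vdots&\vdots\\
I-\gamma_1T^1_{a_{|\cA|}}&I-\gamma_2T^2_{a_{|\cA|}}
\end{pmatrix}=2|\cS|-1.
\end{equation}
\end{theorem}

A further expert, or a linear restriction on the reward, adds one subspace to the intersection. For matrices $C_1,\dots,C_n$ with the same number of rows, put
\[
M(C_1,\dots,C_n)=\begin{pmatrix}
C_1&C_2&&\\
\vdots&&\ddots&\\
C_1&&&C_n
\end{pmatrix},
\]
where the empty blocks are zero.

\begin{corollary}[{cf.\ \cite[Corollary 4 and Theorem 7]{rolland}}]\label{cor:many}
\leavevmode
\begin{enumerate}
\item[(a)] With $n\ge2$ experts, the reward is identifiable up to a constant if and only if $\rank M(B_1,\dots,B_n)=n|\cS|-1$.
\item[(b)] With two experts, restrict all rewards, including $r^*$, to $\im F$, where the feature matrix $F$ has $d$ independent columns. If $\one\in\im F$, the reward is identifiable up to a constant if and only if $\rank M(B_1,B_2,F)=2|\cS|+d-1$. If $\one\notin\im F$, it is determined exactly if and only if this rank is $2|\cS|+d$.
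\end{enumerate}
\end{corollary}

\subsection{Generalization to unknown environments}

To act well in a third environment, it is enough that the remaining ambiguity has no effect there.

\begin{defn}
Two experts \textbf{generalize to} $(T^3,\gamma_3)$ if, in that environment, every policy that is optimal for some compatible reward is also optimal for $r^*$.
\end{defn}

\begin{theorem}[{\cite[Theorem 11]{rolland}}]\label{thm:gen}
Experts in $(T^1,\gamma_1)$ and $(T^2,\gamma_2)$ generalize to $(T^3,\gamma_3)$ if and only if
\begin{equation}\label{eq:gen}
\rank M(B_1,B_2)=\rank M(B_1,B_2,B_3)-|\cS|.
\end{equation}
\end{theorem}

\section{Conclusion}

The rank conditions of \cite{rolland} follow directly from the definition of optimality once the expert's value has been shaped to zero. The argument has two limitations.

\paragraph{Exact observations.} Like the original theorem, it assumes that policies and transitions are known exactly. We do not revisit the results on estimated transitions in \cite{rolland} or on approximately optimal experts in \cite{sk24}.

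\paragraph{The regularizer.} The form of the entropy is used only in Step 2 of the proof. Some assumption is needed there, since an expert that gives an action probability zero, as other regularizers allow, can leave more than $\im B$ undetermined \cite{sk23}.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: telescoping.} In any environment, for every policy $\mu$ and every $v\in\R^{\cS}$,
\[
\E_s^\mu\sum_{t\ge0}\gamma^t(Bv)(s_t,a_t)
=\E_s^\mu\sum_{t\ge0}\big(\gamma^tv(s_t)-\gamma^{t+1}v(s_{t+1})\big)=v(s).
\]
Hence $B$ is injective and $V^\mu_{r+Bv}=V^\mu_r+v$. In particular, $r$ and $r+Bv$ have the same optimal policies.

\paragraph{Step 2: one comparison.} Let $\pi$ be optimal for $r$, and put
\[
\bar r=r-BV_r^\pi,\qquad q(s,a)=e^{\bar r(s,a)/\lambda},\qquad Z(s)=\sum_aq(s,a).
\]
By Step 1, $\pi$ is optimal for $\bar r$ and $V^\pi_{\bar r}=0$. Its expected first payoff from $s$ is $V^\pi_{\bar r}(s)-\gamma\,\E^\pi_sV^\pi_{\bar r}(s_1)=0$. Dividing this payoff by $\lambda$ and applying \eqref{eq:log} gives, for every $s$,
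\begin{equation}\label{eq:first}
0=\sum_a\pi(a|s)\log\frac{q(s,a)}{\pi(a|s)}\le\sum_a\big(q(s,a)-\pi(a|s)\big)=Z(s)-1.
\end{equation}
Under $\bar r$, the policy $\mu(a|s)=q(s,a)/Z(s)$ has payoff $\lambda\log Z(s_t)\ge0$ at each time $t$. Keeping only the first payoff,
\begin{equation}\label{eq:second}
0\le\lambda\log Z(s)\le V^\mu_{\bar r}(s)\le V^\pi_{\bar r}(s)=0.
\end{equation}
So $Z=1$. Equality then holds in \eqref{eq:first}, which forces $\pi=q$. That is,
\begin{equation}\label{eq:inverse}
r=\lambda\log\pi+BV_r^\pi.
\end{equation}

\paragraph{Step 3: dimensions.} If $\pi^i$ is optimal for $r$, then \eqref{eq:inverse}, applied to $r$ and to $r^*$, gives $r-r^*\in\im B_i$. The converse holds by Step 1. The compatible rewards are therefore $r^*+(\im B_1\cap\im B_2)$. The intersection contains $\R\one$, because $B_i\one=(1-\gamma_i)\one$. Since both matrices are injective,
\[
\dim(\im B_1\cap\im B_2)=2|\cS|-\dim(\im B_1+\im B_2)=2|\cS|-\rank\begin{pmatrix}B_1&B_2\end{pmatrix}.
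\]
The intersection equals $\R\one$ exactly when this number is $1$, which is \eqref{eq:rank}. \qed

\begin{remark}\label{rem:initial}
The proof also applies if optimality means maximizing $\sum_sP_0(s)V_r^\pi(s)$ for an initial distribution $P_0$ of full support. The last inequality in \eqref{eq:second} then holds after averaging over $P_0$, which still forces $Z=1$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:many}}

Let $C_1,\dots,C_n$ be injective. The kernel of $M=M(C_1,\dots,C_n)$ consists of the tuples $(x_1,\dots,x_n)$ with $C_1x_1=-C_jx_j$ for all $j\ge2$. Sending such a tuple to $C_1x_1$ is a linear bijection onto $\bigcap_i\im C_i$. Hence
\begin{equation}\label{eq:dim}
\dim\bigcap_i\im C_i=(\text{number of columns of }M)-\rank M.
\end{equation}

As in Step 3, the compatible rewards are $r^*+W$, where $W=\bigcap_i\im B_i$ in (a) and $W=\im B_1\cap\im B_2\cap\im F$ in (b). In (a), and in (b) when $\one\in\im F$, we have $\one\in W$, so identifiability up to a constant means $\dim W=1$. Exact recovery means $\dim W=0$. Formula \eqref{eq:dim} turns these conditions into the stated ranks. \qed

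\subsection{Proof of Theorem~\ref{thm:gen}}

Here no expert is given in the third environment, so we first check that every reward $r$ has an optimal policy. The map $\pi\mapsto\sum_sV_r^\pi(s)$ is a uniformly convergent series of continuous functions on the compact set of policies, so it has a maximizer $\pi$. By Remark~\ref{rem:initial} with uniform $P_0$, we have $\pi>0$ and $\bar r=\lambda\log\pi$. Under $\bar r$, any policy $\mu$ has expected payoff $\lambda\sum_a\mu(a|s)\log(\pi(a|s)/\mu(a|s))\le0$ at each state $s$, by \eqref{eq:log}. Thus $V^\mu_{\bar r}\le0=V^\pi_{\bar r}$, and $\pi$ is optimal for $r$ by Step 1.

Now put $W=\im B_1\cap\im B_2$, so that the compatible rewards are $r^*+W$. By \eqref{eq:dim}, condition \eqref{eq:gen} says that $\dim W=\dim(W\cap\im B_3)$, that is, $W\subseteq\im B_3$. If this holds, Step 1 shows that all compatible rewards have the same optimal policies in the third environment. Conversely, suppose that the experts generalize, and let $w\in W$. A policy optimal for $r^*+w$ in the third environment is also optimal for $r^*$, so \eqref{eq:inverse} gives $w\in\im B_3$. \qed

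\end{document}
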